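# The mean field limit of a multilayer neural network determines its limiting fluctuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field limit of a multilayer network and the Gaussian fluctuation around it are both built from a neuronal embedding. Many embeddings have the same limit, so it is unclear whether the fluctuation belongs to the infinite-width network or to the way it is represented.

We show that it belongs to the network, at any depth. Two bounded embeddings make the same infinite-width predictions under gradient descent on all tasks if and only if their weights have the same tree densities. With weight decay, it suffices to fix one activation, such as the logistic function, and vary only the data. Almost surely, one random online run already distinguishes two inequivalent embeddings.

Width-$N$ networks sampled from equivalent embeddings can be coupled so that their outputs differ by $O(1/N)$ during training. Their limiting fluctuations therefore coincide. This is optimal: the mean field limit does not determine the $1/N$ correction. The finite-width laws, taken together, determine the whole distribution of the initial weights.

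## 1 Introduction

Under the mean field (MF) scaling, gradient descent (GD) on a wide network approaches a deterministic nonlinear limit. For multilayer networks, Nguyen and Pham [2] describe this limit through a *neuronal embedding*: a probability space of neurons for each layer, with weight functions between consecutive layers. A finite network is obtained by sampling neurons. Pham and Nguyen [1] showed that its output fluctuates around the limit as a Gaussian process at scale $N^{-1/2}$, extending the shallow central limit theorems (CLT) of [4, 5].

The fluctuation in [1] is defined through the sampling of neurons, and hence through the embedding. But embeddings are redundant. For instance, under i.i.d. initialization the limit forgets nearly everything about the middle weights [2, 3]. This raises a question.

> *If training cannot tell two infinite-width networks apart by their predictions, must they have the same limiting fluctuation?*

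There are reasons for doubt. The prediction is an average over neurons, and an average does not usually determine a variance. Wang and Yang [6] give two shallow initializations with identical limiting predictions on one training set and very different finite-width behavior. Identifiability theorems [7, 8] recover a finite network from the function it computes, but this is impossible at infinite width, even with one hidden layer. For some activations the answer is in fact negative (Remark 3).

The closest structural results concern invariance. Joudaki et al. [9] show that GD preserves equitable partitions of the neurons of a finite network. Zhao, Luo and Zhang [10] study invariant manifolds of finite networks by geometric control. Grebík and Rocha [11] relate equitable partitions of graphons to tree densities, which also govern limits of non-exchangeable particle systems [12]. To our knowledge, neither the information contained in the trained outputs nor its consequence for the fluctuation has been identified.

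**Contributions.** We show that tree densities are a complete invariant of MF training **(Theorem 2)**. That they determine the outputs is a continuum version of the invariance in [9]. The new direction is that the scalar output determines every tree density, in every hidden layer. We prove this for the unregularized dynamics of [1] as the task varies, and for one fixed activation and loss with weight decay.

We then couple finite networks sampled from equivalent embeddings to within $O(1/N)$ **(Theorem 4)**, which answers the question positively. The coupling also shows that, under i.i.d. initialization, interior widths much larger than $\sqrt N$ already give the fluctuation of the width-$N$ network. Finally, we show that the equivalence stops at the Gaussian order **(Proposition 6 and Theorem 7)**.

**Limitations and potential extensions.** Our initial weights are bounded, whereas [1] allows sub-Gaussian ones. The coupling holds on finite time intervals. The fixed-activation result needs positive weight decay and excludes odd activations, which have an additional sign symmetry. We prove uniqueness of the tree densities and give no rate for recovering them from approximate predictions.

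**Notations.** We write $[L]=\{1,\dots,L\}$ and $(f\otimes g)(c,c')=f(c)g(c')$. The symbols $\mathbb E$, $\mathbb E_Z$ and $\mathbf E$ denote expectation over neurons, data and the sampling of a finite network, respectively. Constants $K$ may change from line to line and never depend on the widths.

## 2 Background on the MF limit and assumptions

**Mean field limit.** Fix $L\ge2$ and $d\ge1$. Let $(\Omega_i,P_i)_{i\in[L]}$ be standard Borel probability spaces, with $\Omega_L$ a single point, and let $C_i\sim P_i$ be independent. Weights lie in the Banach space
$$\mathbb W=L^\infty(\Omega_1;\mathbb R^d)\times\prod_{i=2}^L L^\infty(\Omega_{i-1}\times\Omega_i).$$
An *embedding* consists of these spaces and an initial point $w^0\in\mathbb W$. Set $W_1x=\langle w_1,x\rangle$. For $i\ge 2$, set $(W_if)(c)=\mathbb E[w_i(C_{i-1},c)f(C_{i-1})]$, with adjoint $W_i^*$. The forward and backward passes are
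$$f_0=x,\qquad H_i=W_if_{i-1},\qquad f_i=\varphi_i(H_i),\qquad \hat y(w,x)=f_L,$$
$$b_L=\varphi_L'(H_L),\qquad b_i=\varphi_i'(H_i)\,W_{i+1}^*b_{i+1}.$$
Gradients are taken in $L^2$, so that $\nabla\hat y=(f_{i-1}\otimes b_i)_{i\in[L]}$. With data $Z=(X,Y)$, loss $\mathcal L$ and weight decay $\lambda\ge0$, the MF dynamics is
$$\partial_tw=-\mathbb E_Z\big[\partial_2\mathcal L(Y,\hat y(w,X))\,\nabla\hat y(w,X)\big]-\lambda w,\qquad w(0)=w^0.\tag{1}$$
We abbreviate $\hat y(w(t),x)$ to $\hat y(t,x)$.

**Sampling of neurons.** A finite network is the case where $\Omega_i=[N_i]$ carries the uniform measure. It is trained by the same equation (1). To sample one, draw independent $C_i(j)\sim P_i$ and set
$$\mathbf w_1(j)=w_1^0(C_1(j)),\qquad \mathbf w_i(j,k)=w_i^0(C_{i-1}(j),C_i(k))+\xi_i(j,k).$$
Given the neurons, the $\xi_i(j,k)$ are independent, centered and uniformly bounded, and $\xi_L=0$. The sampling in [1] is the case $\xi=0$. The extra noise lets us include i.i.d. weights directly. The output of the sampled network is $\hat{\mathbf y}(t,x)$.

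**Set of assumptions.** A *task* consists of activations, a loss, $\lambda\ge0$, and a data distribution that may change finitely many times during training.

**Assumption 1.** In every task, $\varphi_i$ is bounded for $i<L$. The functions $\varphi_i'$, $\varphi_i''$ and $\partial_2^2\mathcal L(Y,\cdot)$ are bounded and Lipschitz, uniformly in $Y$. The variables $X$ and $\partial_2\mathcal L(Y,0)$ are bounded.

A task is *standard* if also $\lambda=0$, the data distribution does not change, and $\partial_2\mathcal L$ is bounded. This is the setting of [1]. For a standard task with $\xi=0$ and all hidden widths equal to $N$, [1, Theorem 6] states that $\sqrt N(\hat{\mathbf y}-\hat y)$ converges weakly to a Gaussian process $\hat G$ indexed by $(t,x)$.

For the fixed-activation results we use the following.

**Assumption 2.** We fix $\lambda>0$, the loss $\frac12(y-y')^2$, $\varphi_L=\mathrm{id}$, and $\varphi_i=\varphi$ for $i<L$. The function $\varphi$ is real-analytic, is bounded together with its first three derivatives, and satisfies $\varphi(0)\varphi'(0)\ne0$.

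Examples are the logistic function and $\tanh(\cdot+b)$ with $b\neq0$. Under Assumption 2, a *stream* is a finite, possibly empty, sequence $(x_k,y_k,t_k)$. It is the task that trains on each example $(x_k,y_k)$ in turn, for time $t_k>0$. All layers train together at the same rate.

## 3 A complete invariant for the MF limit and its fluctuation

We first define the invariant and show that it is equivalent to the MF limit. We then turn to the fluctuation. Proofs are in the appendices.

### 3.1 Tree densities

**Definition 1.** The *tree features* $\mathcal T_1,\dots,\mathcal T_{L-1}$ are the smallest sets of formal expressions such that:

- each $\mathcal T_i$ contains $1$ and is closed under products;
- $\mathcal T_1$ contains the $d$ coordinates of $w_1$, and $\mathcal T_{L-1}$ contains $w_L$;
- $W_i\mathcal T_{i-1}\subset\mathcal T_i$ and $W_i^*\mathcal T_i\subset\mathcal T_{i-1}$ for $2\le i\le L-1$.

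Given weights, each $g\in\mathcal T_i$ is a bounded function on $\Omega_i$, and $\mathbb E[g]$ is its *tree density*. Two embeddings are *equivalent* if their initial weights have the same tree densities.

Expanding $\mathbb E[g]$ gives a product of weights along a finite tree, integrated over one independent neuron per vertex. Equivalence is thus a layered, signed form of fractional isomorphism [11]. For $L=2$ it says that $(w_1^0,w_2^0)$ has the same law in both embeddings. For $L\ge3$ it is much weaker than relabeling the neurons.

### 3.2 What the MF limit determines

**Theorem 2** (Complete invariant). *Fix any $(\varphi,\lambda)$ satisfying Assumption 2. For two embeddings with the same $L$ and $d$, the following are equivalent.*

*(a) The embeddings are equivalent.*

*(b) For every task, their MF outputs agree at all times and inputs.*

*(c) For every standard task with finitely many examples, their MF outputs agree at all times on the training inputs.*

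*(d) For the fixed $(\varphi,\lambda)$, their MF outputs agree at all inputs after every stream.*

*Moreover, suppose the embeddings are not equivalent, and let $(x_k,y_k,t_k)_{k\ge1}$ be i.i.d. with a density. Almost surely, the two predictions at $x_{k+1}$ after the first $k$ examples differ for all large $k$.*

No diversity or nondegeneracy of the embeddings is required.

**Remark 3.** Some condition on $\varphi$ is needed in (d). Take $L=2$.

- Let $\varphi=\cos$ and $w_1^0=0$. Then $w_1$ never moves, and the MF output depends only on $\mathbb E[w_2^0]$. The initial fluctuation has variance $\operatorname{Var}(w_2^0)$, which is arbitrary.
- Let $\varphi=\mathrm{id}$. Multiply both weights of a neuron by $p^{-1/2}$ with probability $p$, and by zero otherwise. This preserves every MF output and in general changes the variance.
- Let $\varphi=\tanh$. Negating $w^0_1$ and $w^0_2$ preserves every output but can change the tree densities.

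### 3.3 The fluctuation is intrinsic

Call layer $i$ *collapsed* if every feature in $\mathcal T_i$ is almost surely constant at $w^0$. This property depends only on the tree densities.

**Theorem 4** (Coupling). *Sample networks from two equivalent embeddings, each with its own noise $\xi$. Suppose their widths agree in all layers that are not collapsed, and let $N_{\min}$ be the smallest hidden width in either network. There is a coupling of the initializations such that, for every task, every $T$ and every $x$,*
$$\sup_{t\le T}\mathbf E\big|\hat{\mathbf y}(t,x)-\hat{\mathbf y}'(t,x)\big|\le K/N_{\min}.$$
*Here $K$ depends only on $L$, $d$, the task, $T$, $|x|$, and the bounds on the initial weights and the noise.*

The right-hand side is negligible at the CLT scale, so Theorems 2 and 4 answer our question.

**Corollary 5.** *Suppose (c) or (d) holds and all hidden widths equal $N$. For every task, $\sqrt N(\hat{\mathbf y}-\hat y)$ and $\sqrt N(\hat{\mathbf y}'-\hat y')$ have the same limits in finite-dimensional distribution. In particular, $\hat G$ and $\hat G'$ have the same law for every standard task.*

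Thus the infinite-width predictions of a logistic network determine the fluctuation of its embedding under every other activation, loss and data distribution.

For a second consequence, take bounded i.i.d. initialization with $L\ge4$. The middle functions $w_i^0$ are then constants and the $\xi_i$ are i.i.d. arrays, so layers $2,\dots,L-2$ are collapsed. Give these layers width $M$, and let $N_1=N_{L-1}=N$. If $M/\sqrt N\to\infty$, Theorem 4 shows that the limiting fluctuation is the same $\hat G$ as at constant width $N$. So $N^{3/2+o(1)}$ weights suffice in place of order $N^2$.

### 3.4 A heuristic picture and discussion

**Why trees.** Training only applies $W_i$, $W_i^*$, averages and pointwise functions, so a formal expansion of the output contains only trees. The leading covariance of two sampled trees comes from their sharing one neuron, and two trees glued at a vertex form a tree. The $1/N$ bias instead comes from two vertices of the *same* tree falling on one neuron, which creates a cycle. Diagram counts of this kind are familiar for wide networks [17]. Our proof of Theorem 4 avoids the expansion.

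**Technical difficulties.** For the converse we see only one scalar, and each gradient moves all layers at once. Following nonlinear observability theory [13], we study the vector fields tangent to the set of indistinguishable pairs. Their Lie brackets mix the motion of an individual neuron with averages over all the others. We separate the two by taking brackets with small, rapidly oscillating fields. In the high-frequency limit the averaged terms vanish and pointwise products remain. The identity $\sin^2+\cos^2=1$ plays a similar role in extremum seeking [14].

## 4 Beyond the Gaussian order

The rate in Theorem 4 cannot be improved.

**Proposition 6.** *Under Assumption 2, there are equivalent three-layer embeddings and $\kappa\ne0$ such that, with $\xi=0$ and both hidden widths equal to $N$,*
$$\mathbf E\hat{\mathbf y}(0,x)-\mathbf E\hat{\mathbf y}'(0,x)=\kappa/N+O(N^{-2}).$$

*Proof.* Let $\Omega_1=\Omega_2=\{\pm1\}$ be uniform, with $w^0_1=0$ and $w^0_3=1$. Compare $w^0_2(c,c')=m+cc'$ with $w^0_2\equiv m$. In both cases $W_21=W_2^*1=m$, so all tree features are the same constants.

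Let $\theta=\varphi(0)$, and let $S$ be the mean of $N$ independent uniform signs. The expected outputs are $\mathbf E\varphi(\theta m+\theta S)$ and $\varphi(\theta m)$. Taylor's formula gives $\kappa=\theta^2\varphi''(\theta m)/2$, which is nonzero for suitable $m$. ∎

In fact, everything that the MF limit forgets is visible at some finite width.

**Theorem 7** (Finite widths). *Let Assumption 2 hold and let $\xi=0$. Suppose that, at every choice of widths, the outputs of the networks sampled from two embeddings have the same law as processes indexed by streams and inputs. Then, at every choice of widths, the sampled initial weights have the same law.*

---

The appendices are organized as follows.

- Appendix A introduces neuron types and proves (a)⇒(b) of Theorem 2.
- Appendix B proves Theorem 4.
- Appendix C shows how stars and paths generate all trees.
- Appendix D completes the proof of Theorem 2.
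- Appendix E proves Theorem 7.

## A Preliminaries

**A priori bounds.** The right-hand side of (1) is locally Lipschitz on $\mathbb W$. Assumption 1 gives $\|\partial_tw_L\|_\infty\le K(1+\|w_L\|_\infty)$, so $w_L$, the output and $\partial_2\mathcal L$ are bounded on $[0,T]$. The size of $b_i$ is controlled by $w_{i+1},\dots,w_L$. Downward induction therefore bounds all weights, and hence all forward and backward quantities, in supremum norm. Solutions are global, and the bounds do not depend on the spaces $\Omega_i$.

**Types.** The following construction adapts [11]. The *type* of $c\in\Omega_i$ is $\tau_i(c)=(g(c))_{g\in\mathcal T_i}$, computed at $w^0$. Let $\mu_i$ be its law. For $2\le i\le L-1$, put
$$\bar w_i=\mathbb E[w_i^0\mid\tau_{i-1}(C_{i-1}),\tau_i(C_i)].$$
Put $\bar w_1=w_1^0$ and $\bar w_L=w_L^0$, which are already functions of the types. Let $\Delta=w^0-\bar w$.

**Lemma 8.** *The laws $\mu_i$, and the $\bar w_i$ as functions of the types, depend only on the tree densities. For $2\le i\le L-1$,*
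$$\mathbb E[\Delta_i\mid\tau_{i-1}(C_{i-1}),C_i]=\mathbb E[\Delta_i\mid C_{i-1},\tau_i(C_i)]=0.\tag{2}$$

*Proof.* A type has countably many coordinates, each bounded. Their joint moments are tree densities, and these determine $\mu_i$.

The span of $\mathcal T_i$ contains all polynomials in the coordinates, so it is dense in $L^2(\sigma(\tau_i))$. Hence $\bar w_i$ is determined by the numbers $\mathbb E[(f\otimes g)\bar w_i]=\mathbb E[g\,W_if]$, for $f\in\mathcal T_{i-1}$ and $g\in\mathcal T_i$. These are tree densities.

Let $\Pi_i$ be conditional expectation given $\tau_i$. By density, $W_i$ and $W_i^*$ map functions of the type to functions of the type. Thus $W_i\Pi_{i-1}=\Pi_iW_i\Pi_{i-1}=\Pi_iW_i$. Comparing kernels gives (2). ∎

*Proof of (a)⇒(b).* Let $\bar w(t)$ solve (1) on the type spaces, starting from $\bar w$. By (2), the operators $\Delta_i$ and $\Delta_i^*$ annihilate functions of the type. By induction over the layers, $\bar w(t)+e^{-\lambda t}\Delta$ has the same forward and backward quantities as $\bar w(t)$. It therefore solves (1) from $w^0$. The output depends only on $(\mu_i,\bar w_i)_i$, and Lemma 8 applies. ∎

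## B Coupling of finite networks: Proof of Theorem 4

**Lemma 9.** *Let $v$ be a deterministic finite network with bounded weights. Let $\Gamma$ be a bounded random perturbation with $\Gamma_1=\Gamma_L=0$, whose entries in each layer are centered and pairwise uncorrelated. For $t\le T$, the outputs of the networks trained from $v$ and from $v+\Gamma$ differ by at most $K/N_{\min}$ in $L^1$.*

*Proof.* Inner products and norms are those of $L^2$ for the uniform measure. For a random vector $u$ and a random matrix $M$, define
$$[u]=\mathbf E\|u\|^2+\sup_\psi\mathbf E|\langle\psi,u\rangle|,\qquad [M]=\mathbf E\|M\|^2+\sup_{\psi,\psi'}\mathbf E|\langle\psi\otimes\psi',M\rangle|.$$
The suprema run over deterministic vectors with entries in $[-1,1]$. First-layer weights are treated as $d$ vectors. These functionals are convex, and $[u+u']\le2[u]+2[u']$.

Write the perturbed trajectory as $v(t)+e^{-\lambda t}\Gamma+U(t)$, where $v(t)$ is the unperturbed one. Write each of its forward and backward quantities as $q=\bar q+\delta q$, where $\bar q$ is the deterministic quantity for $v(t)$. All entries are bounded by $K$, by Appendix A. We use three estimates.

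*Entrywise maps.* Suppose $\Phi$ has Lipschitz gradient on bounded sets. Then $\delta\Phi(q,q')$ is a linear expression in $\delta q,\delta q'$ with bounded deterministic coefficients, plus $O(|\delta q|^2+|\delta q'|^2)$. Hence
$$[\delta\Phi(q,q')]\le K([\delta q]+[\delta q']).$$

*Tensor products.* Expanding $\delta(f\otimes g)=\delta f\otimes\bar g+\bar f\otimes\delta g+\delta f\otimes\delta g$ gives
$$[\delta(f\otimes g)]\le K([\delta f]+[\delta g]).$$

*Layers.* Identifying kernels with operators, we have
$$\delta(W_if)=v_i\,\delta f+U_i\bar f+U_i\,\delta f+e^{-\lambda t}(\Gamma_i\bar f+\Gamma_i\,\delta f).$$
The first three terms contribute at most $K([\delta f]+[U_i])$. Since the entries of $\Gamma_i$ are centered and uncorrelated,
$$\mathbf E\|\Gamma_i\bar f\|^2+\mathbf E\|\Gamma_i^*\psi\|^2\le K/N_{\min},\qquad \mathbf E\langle\psi,\Gamma_i\bar f\rangle^2\le K/N_{\min}^2.$$
For the last term, $\|\Gamma_i\delta f\|\le K\|\delta f\|$ and $|\langle\psi,\Gamma_i\delta f\rangle|\le\|\Gamma_i^*\psi\|^2+\|\delta f\|^2$. No independence between $\Gamma_i$ and $\delta f$ is needed. Altogether,
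$$[\delta(W_if)]\le K\big([\delta f]+[U_i]+1/N_{\min}\big).$$
The same bound holds for $W_i^*$.

Let $D(t)=1/N_{\min}+\sum_i[U_i(t)]$. Start from $\delta H_1=\langle U_1,x\rangle$ and apply the three estimates along the forward and backward passes. We obtain $[\delta\hat y]\le KD(t)$ and $[\delta(\partial_2\mathcal L\cdot f_{i-1}\otimes b_i)]\le KD(t)$, uniformly over the data. Since
$$U_i(t)=-\int_0^te^{-\lambda(t-s)}\,\mathbb E_Z\,\delta(\partial_2\mathcal L\cdot f_{i-1}\otimes b_i)\,ds,$$
Jensen's inequality gives $D(t)\le1/N_{\min}+K\int_0^tD(s)\,ds$. By Gronwall's lemma, $\mathbf E|\delta\hat y|\le[\delta\hat y]\le K/N_{\min}$. ∎

*Proof of Theorem 4.* By Lemma 8, the two embeddings have the same $\mu_i$ and $\bar w_i$. In each layer that is not collapsed, draw one list of types and use it for both networks. In a collapsed layer the type is deterministic. Then draw the neurons independently given their types, and finally draw the noise.

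Condition on the types. Each network has the form $v+\Gamma$, where $v$ is $\bar w$ evaluated at the types and
$$\Gamma_i(j,k)=\Delta_i(C_{i-1}(j),C_i(k))+\xi_i(j,k).$$
Of two distinct entries in a layer, the first involves a neuron that the second does not. Integrate out the noise and then this neuron. By (2), the entries are centered and uncorrelated, so Lemma 9 applies to both networks.

The two networks $v$ differ only in the number of identical neurons in the collapsed layers. They therefore have the same output throughout training. The triangle inequality, averaged over the types, finishes the proof. ∎

## C Generating all trees from stars and paths

### C.1 Tangent fields and shared functionals

Fix two weight spaces and an arbitrary set $\Sigma\subset\mathbb W\times\mathbb W'$. We evaluate formulas on a pair $\sigma=(w,w')$ separately in the two networks. For a vector field $A$ and a map $g$, write $Ag=Dg[A]$. The Lie bracket is $[A,B]=DB[A]-DA[B]$.

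Let $\mathcal I$ be the set of smooth real functions on $\mathbb W\times\mathbb W'$ that vanish on $\Sigma$. A smooth field $A$ is *tangent* if $A\mathcal I\subset\mathcal I$. Equivalently, at each $\sigma\in\Sigma$, the vector $A(\sigma)$ lies in the closed subspace $\bigcap_{\psi\in\mathcal I}\ker D\psi(\sigma)$. Tangent fields are therefore closed under linear combinations and brackets. A smooth field that is a pointwise limit of tangent fields is tangent.

A functional $F$ is *shared* if $F(w)=F(w')$ on $\Sigma$ and the field $(\nabla F(w),\nabla F(w'))$ is tangent. Shared functionals form a vector space.

All functionals below, and their gradients, are jointly real-analytic in the weights and in any parameters. This holds because they are built from bounded multilinear maps and from composition with real-analytic functions, which is an analytic operation on $L^\infty$.

**Lemma 10.** *The following hold for such functionals.*

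*(i) Let $\theta$ range over $\mathbb R^k$. If $F_\theta$ is shared on a nonempty open set of $\theta$, then $F_\theta$ and its $\theta$-derivatives are shared for all $\theta$.*

*(ii) If $F$ is shared and a constant field $A$ is tangent, then $F(\cdot+cA)$ is shared for all $c\in\mathbb R$.*

*(iii) If $F$ is shared and the radial field $R(\sigma)=\sigma$ is tangent, then $F(s\,\cdot)$ is shared for all $s\in\mathbb R$.*

*Proof.* Fix $\sigma\in\Sigma$ and $\psi\in\mathcal I$. For (i), apply the identity theorem to the functions $F_\theta(w)-F_\theta(w')$ and $D\psi(\sigma)[\nabla F_\theta(\sigma)]$ of $\theta$.

For (ii), let $\psi_F(\sigma)=F(w)-F(w')$, which lies in $\mathcal I$. The derivatives of $\psi_F(\sigma+cA)$ at $c=0$ are $A^k\psi_F(\sigma)=0$. Those of $\nabla F(\sigma+cA)$ are iterated brackets of $A$ with $\nabla F$, so $D\psi(\sigma)$ annihilates them. Analyticity in $c$ gives the claim.

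For (iii), argue in the same way with $R$, using $\psi_F(e^r\sigma)$ and $e^{-r}\nabla F(e^r\sigma)$ as functions of $r$. This covers $s>0$, and (i) covers the rest. ∎

### C.2 The generation argument

Fix a unit vector $e\in\mathbb R^d$, and define
$$\alpha_1=\langle w_1,e\rangle,\qquad \alpha_i=W_i1\ \ (i\ge2),\qquad \beta_i=W_{i+1}^*1.$$
The *stars* are $\mathbb E[\alpha_i^k]$, for $i<L$ and $k\ge1$. The *paths* are
$$p_{i,j}=\mathbb E[W_j\cdots W_{i+1}\alpha_i],\qquad 1\le i\le j\le L.$$
Write $m_i=p_{i,i}=\mathbb E[\alpha_i]$. Its gradient is the constant field that equals $1$ in layer $i$ (or $e$, if $i=1$) and zero elsewhere.

**Proposition 11.** *If all stars and paths are shared, for every $e$, then the two members of any pair in $\Sigma$ have the same tree densities.*

*Proof.* A *feature* of layer $i<L$ is a smooth map $g:\mathbb W\times\mathbb W'\to L^\infty(\Omega_i)\times L^\infty(\Omega_i')$. It defines two fields:

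- $\mathrm{In}_i(g)$ equals $1\otimes g$ in layer $i$ (or $ge$, if $i=1$) and zero elsewhere.
- $\mathrm{Out}_i(g)$ equals $g\otimes1$ in layer $i+1$ and zero elsewhere.

Thus $\mathrm{In}_i(g)\alpha_i=g$ and $\mathrm{Out}_i(g)\beta_i=g$. Let $\mathcal G_i$ be the vector space of features $g$ for which $\mathrm{In}_i(g)$ is tangent. We show that $\mathcal T_i\subset\mathcal G_i$.

Since $\nabla\mathbb E[\alpha_i^k]=\mathrm{In}_i(k\alpha_i^{k-1})$, all polynomials in $\alpha_i$ lie in $\mathcal G_i$. Passing to limits, the fields
$$S=\mathrm{In}_i(\omega^{-1}\sin\omega\alpha_i),\qquad \tilde S=\mathrm{In}_i(-\omega^{-1}\cos\omega\alpha_i)$$
are tangent. The estimates below are at a fixed $\sigma$, as $\omega\to\infty$. Both fields are $O(1/\omega)$, and their first derivatives are $O(1)$.

*Step 1: if $A$ is tangent, then $A\alpha_i\in\mathcal G_i$.* Let $g=A\alpha_i$. Then
$$[A,S]=\mathrm{In}_i(g\cos\omega\alpha_i)-DA[S].\tag{3}$$
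The remainder $DA[S]$ is $O(1/\omega)$ and has first derivative $O(1)$. Its bracket with $S$ is therefore $O(1/\omega)$. Also $Sg=O(1/\omega)$. Hence
$$[[A,S],S]=\mathrm{In}_i(g\cos^2\omega\alpha_i+g\sin^2\omega\alpha_i)+O(1/\omega)\longrightarrow\mathrm{In}_i(g).$$

*Step 2: $\mathcal G_i$ is closed under products.* Let $g,h\in\mathcal G_i$, and consider the tangent fields $A=[\mathrm{In}_i(g),S]$ and $B=[\mathrm{In}_i(h),\tilde S]$. Up to remainders as in (3), they equal $\mathrm{In}_i(g\cos\omega\alpha_i)$ and $\mathrm{In}_i(h\sin\omega\alpha_i)$. Thus
$$DB[A]=\omega\,\mathrm{In}_i(gh\cos^2\omega\alpha_i)+O(1),\qquad DA[B]=-\omega\,\mathrm{In}_i(gh\sin^2\omega\alpha_i)+O(1).$$
So $\omega^{-1}[A,B]\to\mathrm{In}_i(gh)$.

*Step 3: if $g\in\mathcal G_i$, $A$ is tangent and $A\alpha_i\equiv0$, then $Ag\in\mathcal G_i$.* We have $[A,\mathrm{In}_i(g)]\alpha_i=Ag$, so Step 1 applies.

*Step 4: outgoing weights.* We have $\nabla p_{i,i+1}=\mathrm{In}_i(\beta_i)+\mathrm{Out}_i(\alpha_i)$. Step 1 gives $\beta_i\in\mathcal G_i$, and so $A=\mathrm{Out}_i(\alpha_i)$ is tangent. For $g\in\mathcal G_i$,
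$$\mathrm{Out}_i(g)=[\mathrm{In}_i(g),A]+\mathrm{In}_i(Ag).$$
This field is tangent, by Step 3.

*Step 5: passing between layers.* Let $i\le L-2$ and $A=\nabla p_{i,i+2}$. Since $p_{i,i+2}=\mathbb E[\beta_{i+1}W_{i+1}\alpha_i]$,
$$A\alpha_i=W_{i+1}^*\beta_{i+1},\qquad A\beta_{i+1}=W_{i+1}\alpha_i.$$
The first feature lies in $\mathcal G_i$ by Step 1. The field $A-\mathrm{In}_{i+1}(A\alpha_{i+1})$ is tangent, annihilates $\alpha_{i+1}$, and acts on $\beta_{i+1}$ as $A$ does. So the second feature lies in $\mathcal G_{i+1}$ by Step 3.

We apply Step 3 twice more. For $g\in\mathcal G_i$, differentiating $W_{i+1}\alpha_i$ along $\mathrm{In}_i(g)$ gives $W_{i+1}g\in\mathcal G_{i+1}$. For $g\in\mathcal G_{i+1}$, differentiating $W_{i+1}^*\beta_{i+1}$ along $\mathrm{Out}_{i+1}(g)$ gives $W_{i+1}^*g\in\mathcal G_i$.

*Step 6: conclusion.* We have $1\in\mathcal G_i$ and $w_L=\beta_{L-1}\in\mathcal G_{L-1}$. For any unit vector $e'$, Step 1 applied to $\nabla\mathbb E\langle w_1,e'\rangle^2$ gives $\langle e,e'\rangle\langle w_1,e'\rangle\in\mathcal G_1$. Hence $\mathcal G_1$ contains the coordinates of $w_1$.

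Steps 2 and 5 now give $\mathcal T_i\subset\mathcal G_i$. For $g\in\mathcal T_i$, apply the tangent field $\mathrm{In}_i(g)$ to the function $m_i(w)-m_i(w')\in\mathcal I$. The result is the difference of the two tree densities of $g$, which therefore vanishes on $\Sigma$. ∎

## D Recovering the trees from the outputs: Proof of Theorem 2

Appendix A proves (a)⇒(b), and (b) contains (c) and (d). It remains to prove the two converses and the claim about a random run.

### D.1 A fixed activation: (d)⇒(a)

Let $\Sigma$ be the set of pairs whose outputs agree after every stream. Streams can be concatenated, so training on any example $(x,y)$ keeps a pair in $\Sigma$. Hence the field
$$(y-\hat y(w,x))\nabla\hat y(w,x)-\lambda w$$
is tangent. Subtracting these fields for two labels shows that $\hat y(\cdot,x)$ is shared. On $\Sigma$, the factor $y-\hat y$ is the same in both networks. Since $\lambda>0$, the radial field is also tangent. We now verify the hypothesis of Proposition 11.

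*Step 1: the means $m_i$.* We use downward induction on $i$, starting at $L$. Suppose $m_j$ is shared for all $j>i$. Let $c$ be the weights that vanish in layers $j\le i$ and equal small nonzero constants $c_j$ in layers $j>i$. By Lemma 10, $\hat y(c+sw,e)$ is shared, and so is its derivative at $s=0$. That derivative is
$$\sum_{j=1}^Lf_{j-1}b_j\,m_j(w),$$
where $f_{j-1}$ and $b_j$ are the constants computed at $c$, and $f_0$ is read as $1$.

For $j<i$ we have $b_j=0$, because $c_i=0$. The coefficient of $m_i$ is
$$f_{i-1}\prod_{j=i}^{L-1}\varphi'(H_j)c_{j+1},\qquad f_{i-1}\in\{1,\varphi(0)\}.$$
It is nonzero, since the $H_j$ are near zero. Hence $m_i$ is shared.

*Step 2: starting at an arbitrary layer.* For $i<L$, let $F_i(h,r,s,c)$ be the following functional of $w$. Set $H_i=h+r\alpha_i$, use the weights $c_j+sw_j$ in layers $j>i$, and return the output. We claim that $F_i$ is shared for all parameter values.

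By Step 1 and Lemma 10, $\hat y(c+sw,\theta e)$ is shared for all $s$, $\theta$ and constant weights $c=(c_1e,c_2,\dots,c_L)$. It equals $F_1(\theta c_1,\theta s,s,c)$. Similarly, for $i\le L-2$,
$$F_i(h,0,s,c)=F_{i+1}\big(\varphi(h)c_{i+1},\,\varphi(h)s,\,s,\,c\big).$$
In both cases the parameters obtained cover an open set, since $\varphi$ is not constant. Lemma 10(i) and induction on $i$ prove the claim.

*Step 3: stars.* At $s=0$,
$$F_i=\Psi\big(c_{i+1}\mathbb E\varphi(h+r\alpha_i)\big),\qquad \Psi(z)=c_L\varphi(\cdots c_{i+2}\varphi(z)),$$
with $\Psi=\mathrm{id}$ if $i=L-1$. For small nonzero $c_{i+2},\dots,c_L$, we have $\Psi'(0)\ne0$. Differentiate once in $c_{i+1}$ and $k$ times in $r$, at zero. This shows that $\varphi^{(k)}(h)\,\mathbb E[\alpha_i^k]$ is shared. Being bounded and nonconstant, $\varphi$ is not a polynomial, so $\varphi^{(k)}(h)\ne0$ for some $h$.

*Step 4: paths.* Fix $j>i$. Take $h=0$ and $c_{i+1}=\dots=c_j=0$, and let the higher constants be small and nonzero. The chain rule gives
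$$\partial_rF_i\big|_{r=0}=s^{j-i}\,\mathbb E\big[b_j\,W_j\big(\varphi'(H_{j-1})\cdots W_{i+1}(\varphi'(H_i)\alpha_i)\big)\big].$$
At $s=0$ we have $H_i=\dots=H_j=0$, and $b_j$ is a nonzero constant. The coefficient of $s^{j-i}$ is therefore a nonzero multiple of $p_{i,j}$, so $p_{i,j}$ is shared. Proposition 11 now gives (a). ∎

**A random run.** Suppose the embeddings are not equivalent. Then some stream, of length $k_0$, separates their outputs. Appending very short phases shows that a stream of any length $k\ge k_0$ does too.

Solutions of analytic differential equations depend analytically on time, parameters and initial data. The difference of the two predictions is thus a nonzero real-analytic function of $(x_j,y_j,t_j)_{j\le k}$ and $x_{k+1}$, on a connected open set. Its zero set is Lebesgue null. A countable union over $k\ge k_0$ proves the claim. ∎

### D.2 Unregularized training: (c)⇒(a)

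Let $\mathcal Y$ be the set of functionals $\hat y(\cdot,x)$ with polynomial hidden activations, $\varphi_L=\mathrm{id}$ and any $x$. A *word* is a functional
$$Q=A_1\cdots A_kF_{k+1},\qquad A_a=\nabla F_a,\quad F_a\in\mathcal Y,\quad k\ge0.$$
Words are the kernels of the neural tangent hierarchy [15], except that each factor has its own activations. Let $\Sigma$ be the set of pairs on which all words agree.

*Step 1: pairs in $\Sigma$ are equivalent.* Let $F\in\mathcal Y$. Along the local flow of $\nabla F$, a word is analytic in time, and its time derivatives are again words. So the flow preserves $\Sigma$, and $F$ is shared.

Choose $\varphi_{i-1}\equiv1$ (or $x=e$, if $i=1$), $\varphi_i(h)=h^k$, and identity activations above. This shows that $\mathbb E[W_L\cdots W_{i+1}\alpha_i^k]\in\mathcal Y$. Choosing $\varphi_{L-1}\equiv 1$ gives $m_L\in\mathcal Y$.

Suppose that $m_j$ and all $\mathbb E[W_j\cdots W_{i+1}\alpha_i^k]$ with $i<j$ are shared. Differentiating the latter along the constant field $\nabla m_j$ removes the factor $W_j$. By Lemma 10 the results are shared, and they include $m_{j-1}$. Downward induction on $j$ yields all stars and paths, so Proposition 11 applies.

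It remains to show that (c) implies $(w^0,w'^0)\in\Sigma$. We do this by running the factors of a word inside a single standard task.

*Step 2: rescaling.* Weights $\varepsilon w$ with activations $\varphi_i$ and input $x$ give the same output as weights $w$ with hidden activations $\varepsilon\varphi_i$ and input $\varepsilon x$. The two dynamics correspond if the loss for $w$ is multiplied by $\varepsilon^{-2}$. Hence (c) also holds for $(\varepsilon w^0,\varepsilon w'^0)$, for every $\varepsilon\ne0$.

*Step 3: a reference trajectory.* Let $F_0\in\mathcal Y$ have input $e$ and all hidden activations $1+h$. Let $\Phi_t$ be the local flow of $\nabla F_0$. Then $\Phi_t(0)=(c_1(t)e,c_2(t),\dots,c_L(t))$ has constant weights in each layer, with
$$\dot c_i=f_{i-1}c_{i+1}\cdots c_L,\qquad f_0=1,\qquad f_i=1+c_if_{i-1}.$$
Fix a small $T>0$. On $(0,T]$, all $c_i$ are positive and increasing. It follows that $H_i(T,ae)$ is strictly increasing in $a$. Also, for $a\ge1$, the output at $ae$ has time derivative at least $1$ on $[0,T]$.

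Fix $k$. For each hidden layer $i$, choose open intervals with disjoint closures,
$$J_{i,0}\supset[0,H_i(T,e)],\qquad J_{i,a}\ni H_i(T,(a+1)e)\quad(1\le a\le k+1).$$
Choose $T_0\in(0,T)$ such that $H_i(t,(a+1)e)\in J_{i,a}$ for all $t\in[T_0,T]$.

*Step 4: merging the activations.* Fix a degree bound, and take polynomials $\chi_{i,a}$ within that bound, for $1\le a\le k+1$. Define
$$\varphi_i(h)=\zeta(h)\Big(1+h+\sum_{a=1}^{k+1}\zeta_{i,a}(h)\chi_{i,a}(h)\Big).$$
Here $\zeta_{i,a}$ is a fixed smooth bump that equals one on $J_{i,a}$ and zero on the other intervals. The fixed smooth cutoff $\zeta$ has compact support. It equals one near all these intervals and all the reference preactivations.

Take $x_0=e$ and $x_a$ near $(a+1)e$. Let $F_a\in\mathcal Y$ have input $x_a$ and activations $1+h+\chi_{i,a}$. Let $\rho_1,\dots,\rho_k$ be smooth bumps with disjoint supports in $(T_0,T)$, in increasing order. With the activations $\varphi_i$, consider
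$$\partial_tw=\sum_{a=0}^{k+1}r_a(t)\nabla\hat y(w,x_a),\qquad r_0=1,\quad r_a=\eta_a\rho_a\ \ (1\le a\le k),\quad r_{k+1}=0,\tag{4}$$
started from $\varepsilon w^0$ or $\varepsilon w'^0$.

Suppose that $\varepsilon$, the coefficients of the $\chi_{i,a}$, and the differences $x_a-(a+1)e$ lie in a small neighborhood of zero. This neighborhood does not depend on the $\rho_a$. Suppose then that $\eta$ is small enough. By continuous dependence in $\mathbb W$, both solutions satisfy:

- $H_i(t,x_0)$ stays in a compact subset of $J_{i,0}$ on $[0,T]$;
- $H_i(t,x_a)$ stays in a compact subset of $J_{i,a}$ on $[T_0,T]$;
- $\partial_t\hat y(t,x_a)\ge1/2$ on $[0,T]$, for every $a$.

By the first two properties, (4) reads $\partial_tw=\nabla F_0+\sum_{a=1}^k\eta_a\rho_aA_a$, and $\hat y(T,x_{k+1})=F_{k+1}(w(T))$.

*Step 5: realizing (4) as a standard task.* Let the data be uniform on the examples $(x_a,a)$, $0\le a\le k+1$. By the third property, time is a smooth function of each output of the first network. We can therefore choose smooth compactly supported functions $\partial_2\mathcal L(a,\cdot)$ such that
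$$\partial_2\mathcal L(a,\hat y(t,x_a))=-(k+2)\,r_a(t),\qquad t\in[0,T].$$
Adding a constant makes $\mathcal L$ nonnegative. This is a standard task, and the first solution of (4) solves (1) for it.

By Step 2, the second network has the same training outputs on this task. It thus has the same values of $\partial_2\mathcal L$, and so it also follows (4). Hence $F_{k+1}(w(T))$ is the same for the two solutions of (4).

*Step 6: extracting the word.* Apply $\partial_{\eta_1}\cdots\partial_{\eta_k}$ at $\eta=0$. By variation of constants, the result is the integral against $\prod_a\rho_a(t_a)\,dt_a$ of the continuous kernel
$$\partial_{\eta_1}\cdots\partial_{\eta_k}\big|_{\eta=0}\,F_{k+1}\big(\Phi_{T-t_k}\circ e^{\eta_kA_k}\circ\Phi_{t_k-t_{k-1}}\circ\cdots\circ e^{\eta_1A_1}\circ\Phi_{t_1}(\varepsilon w^0)\big).$$
Here $e^{\eta A}$ denotes the flow of $A$. The bumps are arbitrary, so the kernels of the two networks agree for $T_0<t_1<\dots<t_k<T$. Letting all $t_a\uparrow T$ gives
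$$Q(\Phi_T(\varepsilon w^0))=Q(\Phi_T(\varepsilon w'^0)),\qquad Q=A_1\cdots A_kF_{k+1}.\tag{5}$$

Both sides are polynomials in the inputs $x_a$ and the coefficients of the $\chi_{i,a}$. So (5) extends to every word of this length within the degree bound.

Now fix such a word. Both sides of (5) are analytic in $(T,\varepsilon)$ on a square around the origin. For each small $T>0$ they agree for all small $\varepsilon\neq0$, and hence for all $\varepsilon$ in the square. Letting $T\downarrow0$ gives $Q(\varepsilon w^0)=Q(\varepsilon w'^0)$. This identity is polynomial in $\varepsilon$, so it holds at $\varepsilon=1$. The length and the degree bound were arbitrary, so $(w^0,w'^0)\in\Sigma$. ∎

## E Recovering the sampled weights: Proof of Theorem 7

We identify neurons by their degrees, as in the canonical labeling of random graphs [16]. Call a finite network *reduced* if, for $2\le i\le L-1$, any two neurons of layer $i$ with the same $\alpha_i$ have the same incoming weights.

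*Reduced networks are determined by their trees.* Since $\alpha_i$ is a coordinate of the type, a reduced network satisfies $w_i=\mathbb E[w_i\mid C_{i-1},\tau_i(C_i)]$. By (2), this equals $\bar w_i$. Lemma 8 then shows that its tree densities and widths determine it up to permutations within layers.

*Sampled networks with rapidly decreasing widths are reduced.* Fix $c,c'\in\Omega_i$. If $w_i^0(\cdot,c)=w_i^0(\cdot,c')$ almost everywhere, the sampled incoming weights of these two neurons agree almost surely.

Otherwise, the difference of their sampled values of $\alpha_i$ is an average of $N_{i-1}$ bounded i.i.d. variables that are not almost surely zero. The probability that it vanishes tends to zero as $N_{i-1}\to\infty$. This follows from the law of large numbers if the mean is nonzero, and from the CLT if it is zero.

Integrate over $c,c'$ by dominated convergence, and take a union bound over the at most $N_i^2$ pairs. Given $\delta>0$ and target widths $(n_i)$, we can thus choose $N_{L-1},N_{L-2},\dots,N_1$ successively, with $N_i\ge n_i$, so that each of the two sampled networks is reduced with probability at least $1-\delta$.

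*Conclusion.* At these widths, the outputs on a countable dense set of streams and inputs have the same joint law. By the gluing lemma, we can couple the two networks so that these outputs agree almost surely. By continuity, all outputs then agree. Theorem 2, applied to the two finite networks, shows that they are almost surely equivalent. With probability at least $1-2\delta$ both are reduced, and then they differ only by permutations within layers.

Select from each layer a uniformly random ordered list of $n_i$ distinct neurons. The resulting subnetwork has the law of a network sampled at widths $(n_i)$. The two such laws are therefore within $2\delta$ in total variation. Since $\delta$ is arbitrary, they are equal. ∎
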